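# An Obstruction to Unimprovable Algebraic Solutions of Overdetermined Empirical Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consistent system of $N\ge n$ linear equations in $n$ unknowns is observed once, with independent normal errors of known positive variances in the matrix and the right-hand side. An estimator of the solution is called unimprovable if it is admissible, among all estimators, under quadratic loss. We consider estimators that are continuous, semialgebraic, invariant under rotations of the equations, and convergent to the true solution as the signal grows. This class is proved to contain an unimprovable estimator if and only if $N=n$. For square systems, a rational one is given explicitly. For $N>n$, the negative result also holds if continuity is replaced by convergence to least squares at infinity. For $N\ge2$, we find all unimprovable spectral regularizations with a continuously differentiable filter: the filter must be constant.

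## 1 Introduction

When both the matrix and the right-hand side of a linear system are measured with error, the least squares solution $(R^TR)^{-1}R^Ty$ of the observed system is biased and may have infinite quadratic risk. Many substitutes are in use, including Tikhonov regularization, truncated singular value decomposition, bias corrections, and Fuller's modification [2] of maximum likelihood. Each is obtained from the data by finitely many algebraic operations. Can a formula of this kind be final, so that no other estimator does at least as well for every system and better for some?

Serdobolski [1] treated systems of fixed size with normal errors. Among estimators $\gamma(R^TR)R^Ty$, he found the one with the least risk averaged over a normal prior. This "unimprovable solution" is a ridge solution multiplied by a factor greater than one. The comparison, however, is made on the average and within one class.

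Without these two restrictions, unimprovability is admissibility. For an exactly known matrix the theory is classical, and ridge solutions are admissible. Cohen [3] described all admissible linear estimators of a normal mean. Sacks [4] and Brown [5] showed that admissible estimators are generalized Bayes. Zaman [6] obtained a complete class theorem for the control problem, where one equation with noisy coefficients is judged by its residual.

For a noisy system with one unknown and an angular loss, maximum likelihood is admissible and minimax, by Anderson, Stein and Zaman [7] and Chamberlain [8]. For quadratic loss, Andrews and Mikusheva [9] recently proved that two-stage least squares with one unknown and at least three instruments is inadmissible. They allow any error covariance and give explicit improvements. These results concern particular estimators.

In this paper, we answer the question in every dimension for all continuous semialgebraic estimators that are invariant and convergent in the sense defined below. For square systems, one of them is unimprovable. For overdetermined systems, none is. We also show that, when both error variances are positive, the solution of [1] is admissible only for one equation in one unknown.

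## 2 Unimprovable solutions

Let $Ax=b$, where $A$ has $N$ rows and $n$ columns, $N\ge n\ge1$. We observe $R=A+\delta A$ and $y=b+\delta b$. The errors are independent, centered and normal, with known variances $p/n>0$ in the matrix and $q/n>0$ in the right-hand side. Multiplying $R$, $y$, $x$ by $\sqrt{n/p}$, $\sqrt{n/q}$, $\sqrt{p/q}$ makes both variances equal to one, and we use this scale throughout. Thus

$$X=(R,y)=M+Z,\qquad M=(A,Ax),$$

where $Z$ has independent standard normal entries. The pair $(A,x)$ is arbitrary and non-random.

An estimator is a Borel function $\hat x(X)$, with risk

$$D(\hat x;A,x)=\mathbf E\,|\hat x-x|^2\in[0,\infty].\tag{1}$$

It is *unimprovable* if no estimator has risk at most as large for all $(A,x)$ and smaller for some $(A,x)$. We use three further properties.

- $\hat x$ is *invariant* if $\hat x(UX)=\hat x(X)$ for all $U\in O(N)$. Equivalently, it depends only on $W=X^TX$.
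- $\hat x$ is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. This allows any bounded number of arithmetic operations, comparisons, singular value decompositions and polynomial optimization problems, with ties broken semialgebraically [10].
- $\hat x$ is *convergent* if $\hat x(\tau M+Z)\to x$ in probability as $\tau\to\infty$, for every $x$ and every $A$ of rank $n$.

**THEOREM 1** *(i) Let $N>n$, and let $\hat x$ be invariant, semialgebraic and convergent. Assume at least one of the following:*

*(a) $\hat x$ is continuous;*

*(b) $\hat x(\tau X)\to(R^TR)^{-1}R^Ty$ as $\tau\to\infty$, for almost every $X$.*

*Then $\hat x$ is not unimprovable. More precisely, either its risk is infinite everywhere, or there is a bounded function $g$ with compact support such that $D(\hat x+g;A,x)<D(\hat x;A,x)$ whenever the right side is finite.*

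*(ii) Let $N=n$ and $t>1$. Let $s_j(R^TR)$ be the $j$-th elementary symmetric function of the eigenvalues of $R^TR$, with $s_0=1$. The rational estimator*

$$\hat x=\frac{(\nabla P_t(R))^Ty}{2P_t(R)},\qquad P_t(R)=\sum_{j=0}^n(n-j)!\,t^{\,n-j}s_j(R^TR),\tag{2}$$

*is continuous, invariant, convergent and unimprovable.*

*(iii) For all $N\ge n$ and $t>1$, the estimator*

$$\hat x=\frac{\int x\,w(x)\,dx}{\int w(x)\,dx},\qquad w(x)=(1+|x|^2)^{-(n+3)/2}\exp\Big(-\frac{|Rx-y|^2}{2t(1+|x|^2)}\Big),\tag{3}$$

*is continuous, invariant, convergent and unimprovable.*

For spectral regularization, neither semialgebraicity nor convergence need be assumed.

**THEOREM 2** *Let $N\ge\max(n,2)$, and let $\gamma$ be continuously differentiable on $[0,\infty)$. The estimator $\gamma(R^TR)R^Ty$ is unimprovable if and only if $\gamma$ is a constant $c$ and either $0\le c<1/n$, or $c=1/n$ and $N=2$.*

In our scale, the solution of [1] with prior parameter $a>0$ is

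$$\hat x=\alpha(R^TR+tI)^{-1}R^Ty,\qquad \alpha=1+p/a,\quad t=n(\alpha+\alpha^2q/p).\tag{4}$$

**COROLLARY** *For $a,p,q>0$, the estimator (4) is unimprovable if and only if $N=n=1$.*

## 3 Discussion

Theorem 1(i) covers many procedures at once. Condition (b) holds for least squares, truncated singular value decomposition with a fixed threshold, the lasso with a fixed penalty, and $(R^TR-\lambda I)^{-1}R^Ty$ with fixed $\lambda$. Condition (a) holds for Tikhonov regularization whose parameter is any positive, bounded, continuous semialgebraic function of $W$. It also holds for Fuller's estimator $(R^TR-(\lambda_{\min}(W)-c)I)^{-1}R^Ty$ with $c>0$.

The assumption $N>n$ cannot be removed, by (2), which is a regularized Cramer rule. Semialgebraicity cannot be removed, by (3). Convergence cannot be removed, by Theorem 2. For $n=1$, formula (2) has the form of Zellner's estimator of a ratio [11], and (3) is close to the Bayes construction in [8].

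Part (i) extends to independent error rows with any known common positive definite covariance. This is the normal instrumental variables model with $N$ instruments and $n$ endogenous regressors. Indeed, multiplying $X$ on the right by an upper triangular matrix whitens the errors, transforms $x$ affinely, and preserves all the hypotheses. The loss becomes another positive definite quadratic form, which does not affect unimprovability. If a correction $g$ lowers the risk for the form $Q$, then $\varepsilon Q_1^{-1}Qg$ lowers it for $Q_1$ when $\varepsilon>0$ is small.

The obstruction comes from a necessary condition. Under the hypotheses of (i), an unimprovable estimator must satisfy

$$\frac{\partial m}{\partial y_i}=\sum_{j=1}^n\frac{\partial(\hat x_jm)}{\partial R_{ij}},\qquad i=1,\dots,N,\tag{5}$$

where $m$ is an entire limit of Laplace transforms of priors. For $N>n$ and semialgebraic $\hat x$, these equations force $m$ to be constant in certain directions, which is incompatible with convergence.

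The proof uses normal integration by parts, as in [1], and Stein's approximation by Bayes rules [12]. It also uses convex limits of escaping priors, familiar from Birnbaum's work on tests [13], and the growth argument of Marcinkiewicz [14].

The improvement is shown to exist but is not constructed, and it may be small. We do not know whether invariance, or the alternative (a) or (b), can be dropped. In particular, the theorem says nothing about discontinuous estimators that do not tend to least squares.

## Proof of Theorem 1

### Parts (ii) and (iii)

The posterior mean under a prior with $\mathbf E|x|^2<\infty$ is unimprovable. Indeed, it is the unique minimizer of the Bayes risk up to Lebesgue null sets, and these sets are null for every $(A,x)$.

For (ii), give $(A,b)$ a density proportional to $(\det A)^2\exp(-(t-1)(|A|^2+|b|^2)/2)$, where $|A|$ is the Frobenius norm. By Cramer's rule, $x=A^{-1}b$ has a finite second moment. Given the data, $A$ and $b$ are independent, and $b$ has mean $y/t$. The posterior law of $tA$ is that of $R+\sqrt t\,Z_1$, with $Z_1$ standard normal, reweighted by the squared determinant.

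Distinct minors of $Z_1$ are orthogonal, and a minor of order $j$ has second moment $j!$. Hence $\mathbf E\det(R+\sqrt t\,Z_1)^2=P_t(R)$. Since $\nabla(\det A)^2=2(\det A)^2A^{-T}$, we obtain

$$\mathbf E(A^{-1}\mid R)=t(\nabla P_t)^T/(2P_t).$$

So (2) is the posterior mean. It is invariant, and it is continuous because $P_t>0$. It is convergent because the leading term of $P_t$ is $(\det R)^2$.

For (iii), give $x$ a density proportional to $(1+|x|^2)^{-(n+3)/2}$, which has a finite second moment. Given $x$, let the rows of $A$ be independent centered normal vectors with covariance $(t-1)^{-1}(I+xx^T)^{-1}$. The rows of $X$ then have covariance $I+(t-1)^{-1}\Pi$, where $\Pi$ projects onto $(x,-1)^\perp$. Thus the posterior density is proportional to $w$.

Continuity and invariance are clear. Let $X=\tau M+Z$ with $Z$ fixed and $A$ of rank $n$. The exponential in (3) is bounded below within distance $1/\tau$ of the true solution. Outside any fixed neighborhood of that solution it is $O(e^{-c\tau^2})$, with $c>0$. This proves convergence.

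### Part (i)

Put $k=n+1$ and $z=(\hat x,-1)\in\mathbb R^k$. Let $\varphi$ be the standard normal density of an $N\times k$ matrix, and let $\langle\cdot,\cdot\rangle$ be the trace inner product. We derive a contradiction from the following assumption.

**(H)** The estimator $\hat x$ is invariant, its risk is finite at some point, and no correction $g$ as in (i) exists.

Every unimprovable invariant estimator satisfies (H), since the zero estimator has finite risk. Under (H), $\hat x$ is locally square integrable. Steps 1 and 2 use only (H).

**Step 1. Approximating priors.** Let $\mathcal M$ be the set of invariant entire functions $m$ of $X$ such that $m(0)=1$, $m$ is positive and log-convex on real matrices, and

$$|m(X+iY)|\le m(X)\qquad\text{for real }X,Y.\tag{6}$$

Such functions are even, so $m\ge1$ on real matrices. For a function $H(X)\in\mathbb R^N$, write

$$(H_R)_j=\sum_i\frac{\partial H_i}{\partial R_{ij}},\qquad L_i=\frac{\partial}{\partial y_i}-\sum_j\hat x_j\frac{\partial}{\partial R_{ij}}.$$

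**LEMMA 1** *Under (H), there are $m_l\in\mathcal M$ such that, for every Lipschitz $H$ with compact support and all sufficiently large $l$,*

$$\int m_l\Big(\frac{|H_R|^2}{\varphi}+2\sum_iL_iH_i\Big)dX\ge-\frac1l.\tag{7}$$

*If $\hat x$ is odd in $y$, the $m_l$ can be taken even in $y$.*

*Proof.* For bounded $g$ with compact support, put

$$\Delta_{A,x}(g)=\int\big(|g|^2+2g\cdot(\hat x-x)\big)e^{\langle M,X\rangle}\varphi\,dX.$$

Adding $g$ to $\hat x$ adds $e^{-|M|^2/2}\Delta_{A,x}(g)$ to the risk. If $g\ne0$ in $L^2$ and all $\Delta_{A,x}(g)\le0$, then all $\Delta_{A,x}(g/2)<0$, contrary to (H). Therefore $\sup_{A,x}\Delta_{A,x}(g)\ge0$ for every $g$.

Let $\mathcal G_l$ be the set of functions bounded by $l$ and supported in $|X|\le l$. It is convex and weakly compact in $L^2$, and each $\Delta_{A,x}$ is convex and weakly lower semicontinuous on it. By the minimax theorem [15], there is a finitely supported probability measure $\pi_l$ with

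$$\int\Delta_{A,x}(g)\,d\pi_l\ge-1/l\qquad\text{for all }g\in\mathcal G_l.$$

Since $\hat x$ and $\mathcal G_l$ are invariant, this inequality survives averaging $\pi_l$ over $A\mapsto UA$. If $\hat x$ is odd in $y$, it also survives averaging over $x\mapsto-x$. After averaging, set $m_l(X)=\int e^{\langle M,X\rangle}d\pi_l$. Then $m_l\in\mathcal M$.

Take $g=-H_R/\varphi$, which belongs to $\mathcal G_l$ for large $l$. Two integrations by parts give

$$\int (g\cdot x)\,e^{\langle M,X\rangle}\varphi\,dX=\int (H\cdot Ax)\,e^{\langle M,X\rangle}dX=-\int\sum_i\frac{\partial H_i}{\partial y_i}\,e^{\langle M,X\rangle}dX.$$

Substitution yields (7). ∎

Let $\Omega$ be the set of real points near which the $m_l$ are uniformly bounded. It is open, convex and invariant. By (6) and Montel's theorem, a subsequence converges locally uniformly in the complex tube over $\Omega$. The limit $m$ is analytic and invariant, and $m\ge1$ on $\Omega$.

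Apply (7) to $\varepsilon H$, with $H$ supported in $\Omega$. Let $l\to\infty$, and then let $\varepsilon\to0$ from both sides. This shows that **(5) holds on $\Omega$ in the sense of distributions**. If $\Omega$ is the whole space, then $m\in\mathcal M$.

**Step 2. Unbounded sequences.** Suppose that $c_l=\max_B\log m_l\to\infty$ along a subsequence, where $B$ is a closed ball of positive radius. The sets $\{\log m_l\le c_l\}$ are convex and invariant. They contain $B$ and $-B$, and hence a fixed ball about zero. Their gauge functions are therefore uniformly Lipschitz seminorms.

Along a further subsequence, these converge locally uniformly to an invariant seminorm $\sigma$, which we call a *barrier of $B$*. It equals one at any limit of points where the maxima $c_l$ are attained. Thus $\sigma=1$ somewhere in $B$. By convexity, for every $\eta\in(0,1)$, on each compact set and for large $l$,

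$$m_l\le e^{(1-\eta/2)c_l}\ \text{ where }\sigma\le1-\eta,\qquad m_l\ge e^{c_l}\ \text{ where }\sigma\ge1+\eta.\tag{8}$$

**LEMMA 2** *Let $\sigma$ be a barrier.*

*1. If $\sigma(X)=1$ and $\hat x$ is continuous near $X$, then $\Xi z(X)=0$ for every subgradient $\Xi$ of $\sigma$ at $X$.*

*2. If $\hat x$ is continuous everywhere, there is $x_0$ such that $\sigma$ depends only on $R+yx_0^T$. For any such $x_0$, the values of $\hat x-x_0$ on a fiber $\{R+yx_0^T=\mathrm{const}\}$ where $\sigma=1$ do not span $\mathbb R^n$.*

*Proof.* 1. First suppose that $\sigma$ is differentiable at $X$ and $\nabla\sigma(X)z(X)\ne0$. Choose $w\in\mathbb R^N$ so that $V=-wz(X)^T$ satisfies $\langle\nabla\sigma(X),V\rangle>0$. At $X$, the operator $L_w=\sum_iw_iL_i$ is differentiation along $V$.

Write nearby points as $X+sV+V'$ with $V'\perp V$, and define

$$\chi=\max\{0,\ \min(h-s-K|V'|,\ s+2h)\}.$$

On its support, $-2h\le s\le h$ and $|V'|\le3h/K$. Choose $K$ large and then $h>0$ small. On the part of the support where $s\le-h/2$, we then have $\sigma\le1-\eta$ for some $\eta>0$. On the remaining part, $\chi=h-s-K|V'|$, and continuity of $\hat x$ gives $L_w\chi\le-1/2$ almost everywhere.

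Take $H=\varepsilon w\chi^2$ with $\varepsilon>0$ small. The bracket in (7) is bounded on the first part and is at most $-\varepsilon\chi$ on the second. Near $X+hV/2$, both $\chi$ and $\sigma-1$ are positive. By (8), the integral in (7) tends to $-\infty$, a contradiction.

At a general point, the subdifferential is the closed convex hull of limits of gradients at nearby points [16, Theorem 25.6]. By homogeneity, those points can be taken in $\{\sigma=1\}$. Continuity of $z$ completes the proof.

2. The kernel of $\sigma$ is an invariant linear space. Orthogonal matrices span all $N\times N$ matrices, so this kernel consists of the matrices whose rows lie in a certain subspace of $\mathbb R^k$.

Suppose that every vector in that subspace has last coordinate zero. Then $y_1$ attains a positive maximum on $\{\sigma\le1\}$. At the maximum point, a positive multiple of $\nabla y_1$ is a subgradient. It does not annihilate $z$, because $z_k=-1$. This contradicts assertion 1.

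The subspace therefore contains a vector $(x_0,-1)$, and $\sigma(X)=\sigma'(R+yx_0^T)$ for a seminorm $\sigma'$. If $\sigma'(R')=1$, a subgradient $\Xi'$ at $R'$ is nonzero. The matrix $\Xi'(I,x_0)$ is a subgradient of $\sigma$ on the whole fiber over $R'$. By assertion 1, $\Xi'(\hat x-x_0)=0$ on this fiber. ∎

**Step 3. Two auxiliary facts.** From now on, $N\ge k$. We use standard properties of semialgebraic functions [10]. Such a function is analytic outside a closed semialgebraic set of lower dimension. An analytic semialgebraic function is called a *Nash function*. Its derivatives are Nash, and it satisfies a nontrivial algebraic equation with polynomial coefficients.

**LEMMA 3** *Let $f(\tau,\xi)$ be semialgebraic, with $\xi$ in an open set. Suppose that $f(\tau,\cdot)$ converges locally in measure to a rational function $f_0$ as $\tau\to\infty$. Then, for almost every $\xi$, $f$ is analytic at $(\tau,\xi)$ for all large $\tau$, and $f$ and all its $\xi$-derivatives converge to those of $f_0$.*

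*Proof.* For almost every $\xi$, only finitely many points $(\tau,\xi)$ lie in the exceptional set. Subtracting $f_0$, assume that $f_0=0$. A semialgebraic function of $\tau$ has a limit in $[-\infty,\infty]$. Hence $f\to0$ almost everywhere, and $\partial f/\partial\xi_j$ has a limit almost everywhere.

Suppose that this limit is, say, positive on a set of positive measure. For some $\eta>0$ and $\tau_0$, consider those $\xi$ for which all points $(\tau,\xi)$ with $\tau>\tau_0$ are non-exceptional and satisfy $\partial f/\partial\xi_j>\eta$. They form a semialgebraic set of positive measure, which must contain a cube. Integration along segments in this cube contradicts $f\to0$ almost everywhere. Higher derivatives follow by induction. ∎

On symmetric $k\times k$ matrices, put $\partial_{ab}=\frac12(1+\delta_{ab})\,\partial/\partial W_{ab}$ and $\nabla=(\partial_{ab})$. For a map $z(W)\in\mathbb R^k$, define the vector fields

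$$V_b=\sum_az_a\partial_{ab},\qquad b=1,\dots,k.$$

Let $\mathcal V(W)$ be the span at $W$ of these fields and all their iterated Lie brackets. Let $\operatorname{Sym}E$ denote the symmetric matrices with range in a subspace $E$.

**LEMMA 4** *Let $z$ be Nash on a nonempty open set. This set contains a point $W_0$ near which there is an analytic function $\psi$ with the following properties. The spaces $\mathcal V(W)$ and $E(W)=\ker\nabla\psi(W)$ have constant dimensions,*

$$z(W)\in E(W),\qquad \operatorname{Sym}E(W)\subset\mathcal V(W),\tag{9}$$

*and*

$$E(W+S)=E(W)\quad\text{for small }S\in\operatorname{Sym}E(W).\tag{10}$$

*Proof.* Work where $\dim\mathcal V$ is maximal. By Frobenius' theorem, the annihilator of $\mathcal V$ is locally spanned by the gradients of finitely many analytic functions. Choose a constant linear combination $\psi$ of them, and a point $W_0$, for which the matrix $\nabla\psi(W_0)$ has the largest possible rank. If the annihilator is zero, take $\psi=0$. The rank of $\nabla\psi$ is constant near $W_0$. The equations $V_b\psi=0$ say that $z\in E(W)$.

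Let $\Pi(W)$ be the orthogonal projector onto $E(W)$. If $\Gamma$ annihilates $\mathcal V(W)$, then $\nabla\psi+\varepsilon\Gamma$ has rank at most that of $\nabla\psi$. Taking a Schur complement and letting $\varepsilon\to0$ gives $\Pi\Gamma\Pi=0$. This proves (9).

Differentiate $(\nabla\psi)\Pi=0$ in any direction $S'$ to obtain $\Pi(\partial_{S'}\nabla\psi)\Pi=0$. By symmetry of the Hessian, the derivative of $\nabla\psi$ along $\Pi S\Pi$ vanishes for every symmetric $S$. Thus $\Pi$ is constant along integral curves of the field $\Pi S\Pi$. These curves are therefore straight lines, and (10) follows. ∎

**Step 4. The set $\Omega$ is the whole space.**

*Case (a).* Otherwise there is a barrier $\sigma(X)=\sigma'(R+yx_0^T)$. Choose $A_0$ of rank $n$ with $\sigma'(A_0)>0$. Choose $x_1,\dots,x_n$ such that the vectors $x_j-x_0$ are independent and $1+x_j\cdot x_0\ne0$. With one common noise matrix $Z$, put

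$$X_j=\tau A_0(I+x_jx_0^T)^{-1}(I,x_j)+Z.$$

These points lie in one fiber, and $\hat x(X_j)\to x_j$ in probability. Fix $\tau$ and $Z$ such that $\sigma(X_1)>1$ and the vectors $\hat x(X_j)-x_0$ are independent. By continuity, $\hat x-x_0$ spans $\mathbb R^n$ on every fiber that meets a small ball $B$ about $X_1$.

Along the subsequence defining $\sigma$, we eventually have $\log m_l(X_1)\ge c_l$. So $B$ has a barrier $\tilde\sigma\le\sigma$. It too depends only on $R+yx_0^T$, and it equals one somewhere in $B$. This contradicts Lemma 2.

*Case (b).* First consider least squares, for which $z(W)$ is a nonzero multiple of $W^{-1}e_k$, where $e_k$ is the last basis vector. Apply Lemma 4 on the set of positive definite $W$ for which $e_k$ is a cyclic vector. With $E=E(W_0)$, we have $(W_0+S)^{-1}e_k\in E$ for small $S\in\operatorname{Sym}E$. Differentiation gives $W_0^{-1}SW_0^{-1}e_k\in E$.

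The vectors $SW_0^{-1}e_k$ fill $E$. Hence $E$ is invariant under $W_0$ and contains $e_k$, so $E=\mathbb R^k$. By (9), $\mathcal V(W_0)$ has full dimension. Since the fields are rational, the same holds for almost every $W$.

For our estimator, apply Lemma 3 to $z(\tau^2W)$. Full dimension is an open condition on finitely many derivatives. So for almost every $X$ and all large $\tau$, $z$ is analytic and $\mathcal V$ has full dimension near $\tau^2W$.

Suppose that $\tau X\notin\Omega$, and take a barrier $\sigma$ of a small ball about $\tau X$. The fields $F_b(X)=XW^{-1}e_bz^T$ project to $2V_b$ under $X\mapsto W$. A subgradient at a point $X'$ is also a subgradient at $X'/\sigma(X')$, where it is orthogonal to $F_b$ by Lemma 2. Therefore $|d\sigma/ds|\le\mathrm{const}\cdot|\sigma-1|$ along the local flow of $F_b$, and this flow preserves $\{\sigma=1\}$.

By the Chow–Rashevskii theorem, the local flows of fields whose brackets span the tangent space reach a full neighborhood of the starting point. Thus $\sigma=1$ on an open set of matrices $W$, which contradicts homogeneity. It follows that $\tau X\in\Omega$ for almost every $X$ and all large $\tau$. Since $\Omega$ is convex and symmetric, it is the whole space.

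In both cases, we now have $m\in\mathcal M$ satisfying (5).

**Step 5. There is a vector $e\ne0$ such that $m(X+we^T)=m(X)$ for all $X$ and $w$.**

The homogeneous terms of $m$ are invariant polynomials, hence polynomials in $X^TX$. By the Takagi factorization, each complex symmetric $W$ equals $X^TX$ with $|X|^2\le\mathrm{const}\cdot|W|$. Therefore $m(X)=\mu(X^TX)$ for an entire function $\mu$.

Take an open set of positive definite $W$ on which $z$ is Nash. There $X$ has rank $k$, so the chain rule turns (5) into

$$\sum_a\partial_{ab}(z_a\mu)=0,\qquad b=1,\dots,k.\tag{11}$$

Apply Lemma 4. Let $E=E(W_0)$, let $d=\dim E\ge1$, and put

$$f(S)=\mu(W_0+S),\qquad S\in\operatorname{Sym}E.$$

*The form of $f$.* By (11), each $V_b\log\mu$ is Nash. The same then holds with $V_b$ replaced by any iterated bracket. By (9), (10) and Cramer's rule, the partial derivatives of $\log f$ are Nash near zero.

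These derivatives are also meromorphic on the whole complex space, and an algebraic meromorphic function $h$ is rational. Indeed, let $a_0$ be the leading coefficient of its equation. Then $a_0h$ satisfies a monic equation, so it is entire and has polynomial growth.

Every component of the zero set of $f$ is a pole of the rational form $df/f$, and is therefore algebraic. There are finitely many such components, so $f=Pe^Q$ with $P$ a polynomial and $Q$ entire. Since $dQ$ is rational, $Q$ is a polynomial. As $f$ is real, $P$ and $Q$ can be taken real.

By taking a Schur complement, write $W_0=X_1^TX_1+S_0$, where $X_1$ has $k-d$ rows and $S_0\in\operatorname{Sym}E$. Let $Y$ be any real $d\times k$ matrix with rows in $E$. Form $X_\zeta$ by stacking $X_1$, $\zeta Y$ and $N-k$ zero rows. Then

$$m(X_\zeta)=f(\zeta^2Y^TY-S_0),\qquad\zeta\in\mathbb C.\tag{12}$$

Suppose that $Q$ has degree $r\ge2$. Choose $Y$ so that its leading form takes a value $a\ne0$ at $Y^TY$. Apply (6) with $\zeta=\rho e^{i\vartheta}$, take logarithms, divide by $\rho^{2r}$, and let $\rho\to\infty$. We get

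$$a\cos2r\vartheta\le a\cos^{2r}\vartheta.$$

This fails at $\vartheta=\pi/r$ if $a>0$, and at $\vartheta=\pi/(2r)$ if $a<0$. Thus, absorbing a constant into $P$,

$$f(S)=P(S)e^{\operatorname{tr}CS}\quad\text{for a real }C\in\operatorname{Sym}E.\tag{13}$$

*A differential equation for $f$.* Equations (11) keep their form under orthogonal changes of basis. Choose a basis whose first $d$ vectors span $E$. Let $\alpha,\beta$ index these vectors, and let $i,j$ index the remaining ones.

Near $W_0$, the space $E(W)$ is the graph of a $(k-d)\times d$ matrix $\Lambda(W)$, so $z_i=\sum_\alpha\Lambda_{i\alpha}z_\alpha$. By (10), $\Lambda=0$ on $W_0+\operatorname{Sym}E$. On this affine space, (11) gives

$$\sum_\alpha(\partial_{\alpha\beta}+\kappa_{\alpha\beta})(z_\alpha f)=0,\qquad \kappa_{\alpha\beta}=\sum_i\partial_{i\beta}\Lambda_{i\alpha}.\tag{14}$$

We claim that $\kappa=\frac12\nabla\log J$ for a polynomial $J(S)$ with $J(0)=1$. If $d=k$, take $J=1$.

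Otherwise, let $\Gamma_0=(\partial_{ij}\psi)$, an invertible matrix, and put $(T_{\alpha\beta})_{ij}=\partial_{j\beta}\Lambda_{i\alpha}$. The definition of $\Lambda$ gives $\partial_{i\alpha}\psi=-(\Gamma_0\Lambda)_{i\alpha}$. Differentiating where $\Lambda=0$, we find

$$\partial_{j\beta}\partial_{i\alpha}\psi=-(\Gamma_0T_{\alpha\beta})_{ij}.$$

Hence $\Gamma_0T_{\alpha\beta}=T_{\beta\alpha}^T\Gamma_0$, and $\kappa_{\alpha\beta}=\operatorname{tr}T_{\alpha\beta}$ is symmetric in $\alpha,\beta$.

Let $\mathcal B_S$ be the derivative of $\Lambda$ at $W_0+S$ with respect to the block $(W_{i\alpha})$. Let $\mathcal R_S$ be right multiplication by $S$. Both act on $(k-d)\times d$ matrices. Property (10) says that

$$\Lambda\Big(W+\begin{pmatrix}I\\ \Lambda(W)\end{pmatrix}S\,\big(I,\ \Lambda(W)^T\big)\Big)=\Lambda(W).$$

Differentiating at $W_0$ with respect to that block gives $\mathcal B_S(I+\mathcal R_S\mathcal B_0)=\mathcal B_0$. For $J(S)=\det(I+\mathcal R_S\mathcal B_0)$, it follows that

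$$\partial_{S'}\log J=\operatorname{tr}(\mathcal R_{S'}\mathcal B_S)=2\sum_{\alpha,\beta}\kappa_{\alpha\beta}S'_{\alpha\beta}.$$

Together with the symmetry of $\kappa$, this proves the claim.

Now (14) reads $\sum_\alpha\partial_{\alpha\beta}(z_\alpha f\sqrt J)=0$. Apply the adjugate of the matrix of commuting operators $(\partial_{\alpha\beta})$. This shows that $\det(\partial_{\alpha\beta})$ annihilates each $z_\alpha f\sqrt J$. The original last coordinate of $z$ is a constant linear combination of the $z_\alpha$, and it equals $-1$. So this operator annihilates $f\sqrt J$ as well. By (13),

$$\det(C_{\alpha\beta}+\partial_{\alpha\beta})\,(P\sqrt J)=0.$$

Every derivative of $P\sqrt J$ of positive order is $P\sqrt J$ times a rational function of negative degree. Dividing by $P\sqrt J$ and letting $S$ tend to infinity along a generic ray, we conclude that $\det(C_{\alpha\beta})=0$.

Choose a nonzero real $e\in E$ with $Ce=0$, and let $Y$ have the single nonzero row $e^T$. Then (12) is a polynomial in $\zeta$. It is log-convex on the real line, so it is constant. A finite convex function that is constant on one line is constant on all parallel lines. By invariance, $m$ is constant along every direction $we^T$.

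**Step 6. Contradiction with convergence.** Put $u=\log m$. At a matrix $X$ of rank $k$, we have $\nabla u=X\Gamma$ with $\Gamma$ symmetric, and Step 5 gives $\Gamma e=0$.

The matrix $\Gamma$ is positive semidefinite. Indeed, for a unit vector $w$, the convex function $s\mapsto u((I-sww^T)X)$ has equal values at $0$ and $2$. Its derivative at zero, $-w^TX\Gamma X^Tw$, is therefore nonpositive.

Now let $A$ denote an invertible $n\times n$ matrix, and put

$$Y=(A,b),\qquad x=A^{-1}b,\qquad X_\tau=\begin{pmatrix}\tau Y\\ Z_2\end{pmatrix}.$$

We claim that $\hat x(X_\tau)\to A^{-1}b$ locally in measure in $(Y,Z_2)$. Take $Y,Z_1,Z_2$ independent and standard normal. Since $\hat x$ is convergent, the assertion holds in probability when $Y$ is replaced by $Y+Z_1/\tau$. The law of $Y+Z_1/\tau$ tends to that of $Y$ in total variation, which proves the claim.

Where $\hat x$ is analytic, (5) says that $(\nabla u\,z)_i=-\sum_j\partial\hat x_j/\partial R_{ij}$. Also,

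$$\sum_j\frac{\partial(A^{-1}b)_j}{\partial A_{ij}}=-(A^{-T}x)_i.$$

Apply Lemma 3 and use the first $n$ equations of (5). For almost every $(Y,Z_2)$, writing $z_\tau$ and $\Gamma_\tau$ for the values at $X_\tau$, we obtain

$$z_\tau\to z_\infty=(x,-1),\qquad \tau^2Y\Gamma_\tau z_\tau\to A^{-T}x.\tag{15}$$

Write $e=(e',e_0)$ with $e'\in\mathbb R^n$, and put $G=A^TA$.

Suppose first that $e'\ne0$. Normalize so that $|e'|=1$ and $e_0\ge0$. The vector $v_\tau=\tau^2\Gamma_\tau z_\tau$ is orthogonal to $e$, and $\ker Y$ is spanned by $z_\infty$. When $e\cdot z_\infty\ne0$, (15) therefore implies

$$v_\tau\to(G^{-1}x,0)-\frac{e'\cdot G^{-1}x}{e'\cdot x-e_0}\,z_\infty.$$

Since $z_\tau\cdot v_\tau\ge0$, we get

$$x^TG^{-1}x-(1+|x|^2)\,\frac{e'\cdot G^{-1}x}{e'\cdot x-e_0}\ge0$$

for almost every $(A,x)$. By continuity, this holds wherever the expression is defined. For $A=I$ and $x=se'$ with $s>e_0$, the left side is $s^2-(1+s^2)s/(s-e_0)\le-1$, a contradiction.

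Suppose finally that $e'=0$. Then $u$ does not depend on $y$. Let $\Xi_\tau$ be the upper $n\times n$ block of $\nabla_Ru(X_\tau)$, which does not depend on $b$. Relation (15) becomes $\tau\Xi_\tau\hat x(X_\tau)\to A^{-T}x$.

Fix $(A,Z_2)$ such that this holds for almost every $b$, and use $n$ independent vectors $b$. It follows that $\tau\Xi_\tau\to A^{-T}$, whence

$$\frac{d}{d\tau}u(X_\tau)=\langle\Xi_\tau,A\rangle=\frac{n+o(1)}{\tau}.$$

The derivative of a convex function cannot be positive and tend to zero at $+\infty$. This contradiction refutes (H) and proves Theorem 1. ∎

## Proof of Theorem 2 and the corollary

**The filter is constant.** Let $\hat x=\gamma(R^TR)R^Ty$ be unimprovable. It is continuously differentiable, because $C^1$ functions induce $C^1$ functions of symmetric matrices. Apply Lemma 1 with the $m_l$ even in $y$. Any barrier is then even in $y$. By Lemma 2, its kernel contains all matrices $(-yx_0^T,y)$, and hence also $(-yx_0^T,-y)$ and $(0,y)$. Thus we may take $x_0=0$.

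Suppose that $\gamma(\lambda)\ne0$ for some $\lambda>0$, and choose $R_0$ with $R_0^TR_0=\lambda I$. For $R$ near $R_0$, the map $y\mapsto\hat x(R,y)$ is onto. By Lemma 2, a small ball about $(R_0,0)$ has no barrier, so $(R_0,0)\in\Omega$. The convex hull of $O(N)$ consists of all contractions. Hence $\Omega$ contains every $(R,0)$ with $R^TR\preceq\lambda I$.

Evaluate (5) at $R=(r,0,\dots,0)$, where $0<|r|^2<\lambda$ and $y$ is small and linearly independent of $r$. This is possible because $N\ge2$. Use the coordinates

$$s=|r|^2,\qquad v=r\cdot y,\qquad\omega=|y|^2.$$

Here $\hat x_1=\gamma(s)v$. For $j\ge2$, we have $\hat x_j=0$, and its gradient with respect to the $j$-th column of $R$ is

$$\gamma(rr^T)y=\gamma(0)y+\frac{\gamma(s)-\gamma(0)}{s}\,vr.$$

Put $u=\log m$ and compare the coefficients of $y$ and $r$ in (5). With $\gamma=\gamma(s)$, this gives

$$2u_\omega=\gamma+(n-1)\gamma(0)+\gamma vu_v,$$

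$$u_v=v\Big(2\gamma u_s+2\gamma'+(n-1)\frac{\gamma-\gamma(0)}s\Big).$$

Let $h=u_{vv}$ at $v=0$. There the first equation gives $2u_{s\omega}=\gamma'$ and $h_\omega=\gamma h$. The second gives $h_\omega=2\gamma u_{s\omega}=\gamma\gamma'$. Consequently,

$$0=h_{\omega\omega}=\gamma h_\omega=\gamma^2\gamma'.$$

So $\gamma$ is constant on $[0,\lambda]$. We have shown that the continuous function $\gamma$ takes no values other than $0$ and $\gamma(0)$. It is therefore a constant $c$.

**Excluded constants.** For an estimator $R^Th(y)$, averaging over the matrix error gives

$$D=|x|^2-\frac{|b|^2}{n}+\mathbf E|A^Th|^2+n\,\mathbf E|h-b/n|^2.\tag{16}$$

We use the following classical facts about estimating $b$ from $y\sim N(b,I)$ [17, Chapter 5]. The estimator $\kappa y$ is admissible for $0\le\kappa<1$, and also for $\kappa=1$ when $N\le2$. For $N\ge3$, the estimator $(1-(N-2)/|y|^2)_+\,y$ dominates $y$.

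By (16), a constant $c<0$ is improved by $0$, and a constant $c>1/n$ by $1/n$. For $c=1/n$ and $N\ge3$, take $h=n^{-1}(1-(N-2)/|y|^2)_+\,y$. This lowers the last term of (16) without raising the preceding one.

**The remaining constants are unimprovable.** Suppose that $\tilde x=\hat x+g$ has risk at most that of $\hat x=cR^Ty$ everywhere. Fix $b\in\mathbb R^N$ and consider the systems

$$A=\pm\varepsilon be_j^T,\qquad x=\pm e_j/\varepsilon,\qquad j=1,\dots,n.$$

Let $\mathbf E_b$ refer to a standard normal matrix $R$ and an independent $y\sim N(b,I)$. Relative to this law, the likelihood ratios of these systems are $\exp(\pm\varepsilon(R^Tb)_j-\varepsilon^2|b|^2/2)$.

Average the $2n$ risk inequalities and let $\varepsilon\to0$. The finite risks at $\varepsilon=1$ justify dominated convergence. We get

$$\mathbf E_b\Big(|g|^2+2g\cdot\hat x-\frac2n\,g\cdot R^Tb\Big)\le0,$$

that is, $\mathbf E_b|\tilde x-R^Tb/n|^2\le\mathbf E_b|\hat x-R^Tb/n|^2$.

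Define $h(y)=n^{-1}\mathbf E_b(R\tilde x\mid y)$, which does not depend on $b$. Since $\mathbf E_b\,RR^T=nI$, orthogonal projection gives

$$\mathbf E_b|\tilde x-R^Th|^2+\frac1n\mathbf E_b|nh-b|^2\le\frac1n\mathbf E_b|ncy-b|^2\qquad\text{for all }b.$$

Admissibility of $ncy$ and strict convexity of the loss force $h=cy$ almost everywhere. The first term must then vanish, so $\tilde x=\hat x$ almost everywhere. Theorem 2 is proved. ∎

**The corollary.** For $N\ge2$, the filter in (4) is not constant, and Theorem 2 applies. For $N=n=1$, we have $t>\alpha>1$. Give $(A,b)$ the proper prior density proportional to

$$A^2\exp\big(-(t-1)A^2/2-(t/\alpha-1)b^2/2\big).$$

Then $x=b/A$ has a finite second moment, $\mathbf E(A^{-1}\mid R)=tR/(R^2+t)$, and $\mathbf E(b\mid y)=\alpha y/t$. The posterior mean of $x$ is (4), which is therefore unimprovable. ∎
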